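# A short proof of the convergence rates along smoothing paths in optimal control of the obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schiela and Wachsmuth studied a smoothing scheme with parameter $c$ for optimal control of the obstacle problem with bounded controls. They proved that along a path of regularized local solutions tending to a solution with quadratic growth, the cost converges like $c^{-1}$, and the control and state like $c^{-1/2}$. We derive this theorem from the weak maximum principle and an elementary lemma on paths of local minimizers. The proof uses no linearized equation, adjoint state or optimality system. Of their strong regularity hypothesis, it needs only the consequence that the solution branch is continuous. We also recover their C-stationarity theorem, and show that the rates can fail for families that jump between branches.

**Mathematics Subject Classification.** 49K20, 49M20, 65K15.

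**Keywords and phrases.** Obstacle problem, optimal control, regularization, path-following, maximum principle.

## 1. Introduction

We consider the problem of minimizing

$$J(y,u)=g(y)+j(u)\tag{P}$$

over all controls in

$$U_{ad}=\{u\in L^2(\Omega):\ u_a\le u\le u_b\},$$

where the state $y\in K=\{v\in H_0^1(\Omega):v\le\psi\}$ solves the obstacle problem

$$\langle Ay,v-y\rangle\ge(u,v-y)\qquad\forall v\in K.\tag{1.1}$$

### Smoothing scheme

In the approach of Ito and Kunisch [6] and Kunisch and Wachsmuth [8], inequality (1.1) is approximated by the equation

$$Ay+m_c\big(\bar\lambda+c(y-\psi)\big)=u,\tag{1.2}$$

where $m_c$ is a smoothed positive part. The resulting control problem is called $(\mathrm P_c)$.

Schiela and Wachsmuth [16, Theorem 4.5] consider a path $(y_c,u_c)$ of local solutions of $(\mathrm P_c)$ converging to a solution $(y^*,u^*)$ of (P) with quadratic growth. Assuming strong regularity along the path, they prove

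$$|J(y_c,u_c)-J(y^*,u^*)|=O(c^{-1}),\qquad \|u_c-u^*\|_{L^2}+\|y_c-y^*\|_{H^1\cap L^\infty}=O(c^{-1/2}).$$

Their proof combines $L^q$-estimates of the constraint violation, uniform $L^1$- and $L^\infty$-estimates for the linearized equation, and bounds on the dual variables. It then differentiates both the state and the optimal value with respect to $c$, the latter by the sensitivity theory of generalized equations. Meyer, Rademacher and Wollner [9] also work with a differentiable path.

A shorter argument is known for specially chosen local solutions. One minimizes the approximate cost over a fixed ball around $u^*$, as in Casas and Tröltzsch [3], and compares the minimizer with $u^*$. Meyer and Thoma [10] and Meyer and Weymuth [11] obtain finite element rates in this way. That argument does not apply to a given path, because the neighborhood on which $u_c$ is optimal need not contain $u^*$.

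We compare $u_c$ with its neighbors on the path instead. The proof has two steps.

1. By the maximum principle, the reduced cost is Lipschitz continuous in $1/c$, uniformly in the control (Section 2).
2. The value along any continuous path of local minimizers inherits this Lipschitz constant (Section 3).

The state estimate behind the first step is known. It follows by integrating [16, Proposition 2.9], and for the plain penalty the $O(c^{-1})$ error bound is in Nochetto [14]; see also [5, Theorem 5]. We obtain it by a direct barrier argument. The second step is a version for local minimizers of the envelope principle, for whose global form see Milgrom and Segal [13]. Its proof is the classical monotonicity argument for Dini derivatives. Our contribution is the observation that these two steps replace all of the dual and sensitivity analysis.

The proof of the rates is complete at the end of Section 3. Sections 4 and 5, on C-stationarity and on jumping families, are supplements.

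### Standing assumptions

The setting is that of [16].

- **(A.i)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$.
- **(A.ii)** The operator $Ay=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)+\sum_ja_j\partial_jy+a_0y$ is uniformly elliptic, with $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$, $a_j,\partial_ja_j,a_0\in L^\infty(\Omega)$ and $a_0\ge0$. For some $\nu>0$ we have $\langle Av,v\rangle\ge\nu\|v\|_{H^1}^2$ on $H_0^1(\Omega)$.
- **(A.iii)** $\psi\in H^1(\Omega)\cap L^\infty(\Omega)$, $A\psi\in L^\infty(\Omega)$, and $\psi\ge0$ on $\Gamma$.
- **(A.iv)** $g,j:L^2(\Omega)\to\mathbb R$ are $C^1$, and $j$ is weakly lower semicontinuous.
- **(A.v)** $\bar\lambda,u_a,u_b\in L^\infty(\Omega)$, with $\bar\lambda\ge0$ and $u_a\le u_b$.

In [16], $g$ and $j$ are $C^2$. Boundedness of the controls is not in the list of assumptions there, but is used in Section 2.3 and Proposition 3.1.

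### Assumptions on the smoothing

The function $(c,s)\mapsto m_c(s)$, written $\max_c$ in [16], is $C^2$ and satisfies:

- **(B.i)** $m_c(s)\ge\max(0,s)$, with equality for $|s|\ge1/(2c)$;
- **(B.ii)** $0\le m_c'\le1$ and $m_c''\ge0$;
- **(B.iii)** $|\partial_cm_c(s)|\le Mc^{-2}$, and hence $|m_c(s)-m_d(s)|\le M|1/c-1/d|$.

### Notation and standard facts

We fix $c_0>0$ and consider parameters $c,d>c_0$. Generic constants $C$ are independent of these parameters and of the control.

We use three textbook facts. For $u\in L^2(\Omega)$, inequality (1.1) has a unique solution $S(u)$ [7, Chapter II]. Equation (1.2) has a unique solution $S_c(u)\in H_0^1(\Omega)$, since its operator is Lipschitz and strongly monotone. Finally, as $n\le3$, the Dirichlet solution operators $A^{-1}$ and $(A^*)^{-1}$ are bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$ [4, Theorem 8.15].

We set

$$S_\infty=S,\qquad F_c(u)=J(S_c(u),u),\qquad F=F_\infty,\qquad 1/\infty=0.$$

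## 2. Regularization of the state equation

### 2.1. The maximum principle

All pointwise estimates below come from the following standard lemma.

**Lemma 2.1.** *Let $w\in H^1(\Omega)$ satisfy $w\le0$ on $\Gamma$ and $Aw\in L^2(\Omega)$. If $Aw\le0$ a.e. on $\{w>0\}$, then $w\le0$.*

*Proof.* We have $w_+\in H_0^1(\Omega)$ and $\nu\|w_+\|_{H^1}^2\le\langle Aw_+,w_+\rangle=(Aw,w_+)\le0$. ∎

In particular, $A^{-1}$ preserves nonnegativity.

**Corollary 2.2.** *For $c<\infty$ and $u,v\in L^2(\Omega)$,*

$$\|S_c(u)-S_c(v)\|_{H^1}+\|S_c(u)-S_c(v)\|_{L^\infty}\le C\|u-v\|_{L^2}.$$

*Proof.* Let $h=S_c(u)-S_c(v)$. Since $m_c$ is monotone, testing the difference of the equations with $h$ gives $\nu\|h\|_{H^1}^2\le(u-v,h)$. Monotonicity also gives $Ah\le|u-v|$ on $\{h>0\}$, so Lemma 2.1 applies to $h-A^{-1}|u-v|$. By symmetry, $|h|\le A^{-1}|u-v|$. ∎

### 2.2. Dependence on the parameter

Next we compare the states for one control and two values of the parameter.

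**Proposition 2.3.** *For $u\in U_{ad}$ and $c,d\in(c_0,\infty]$,*

$$\|S_c(u)-S_d(u)\|_{L^\infty}+\|S_c(u)-S_d(u)\|_{H^1}^2\le C\Big|\frac1c-\frac1d\Big|.\tag{2.1}$$

*Proof.* Choose $L\ge\max\{M,\ \|\bar\lambda\|_{L^\infty}+1/(2c_0)\}$ such that $u-A\psi\le L$ for all $u\in U_{ad}$. For finite $c$ put $z_c=S_c(u)-\psi$ and $\lambda_c=m_c(\bar\lambda+cz_c)$, so that

$$Az_c=u-A\psi-\lambda_c .$$

*Step 1: the penalty is bounded.* On $\{z_c>L/c\}$ we have $\lambda_c>L$, and hence $A(z_c-L/c)\le0$. Lemma 2.1 gives $cz_c\le L$. Moreover, $\lambda_c>0$ requires $\bar\lambda+cz_c>-1/(2c)$. Therefore

$$0\le\lambda_c\le m_c(2L)=2L,\qquad |cz_c|\le L\ \text{ on }\{\lambda_c>0\}.\tag{2.2}$$

*Step 2: finite $c$ and $d$.* Let $\delta=|1/c-1/d|$ and $e=1+A^{-1}1$. Then $e$ is bounded, $e\ge1$ and $Ae\ge1$. The function $w=z_c-z_d-L\delta e$ is nonpositive on $\Gamma$ and satisfies

$$Aw\le\lambda_d-\lambda_c-L\delta.$$

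Consider a point where $w>0$. If $\lambda_d=0$ there, then $Aw\le0$. Otherwise $|dz_d|\le L$ by (2.2), so

$$z_c>z_d+L\delta\ge z_d+\Big(\frac1c-\frac1d\Big)dz_d=\frac{dz_d}{c}.$$

Hence $\lambda_c\ge m_c(\bar\lambda+dz_d)\ge\lambda_d-M\delta$, and again $Aw\le0$.

Lemma 2.1 and symmetry in $c,d$ now give $|z_c-z_d|\le L\delta e$. With (2.2) this also yields

$$\nu\|z_c-z_d\|_{H^1}^2\le(\lambda_d-\lambda_c,z_c-z_d)\le C\delta.$$

*Step 3: the limit.* By Step 2, $S_c(u)$ converges in $H_0^1\cap L^\infty$ to some $y$ as $c\to\infty$. Since $z_c\le L/c$, we have $y\in K$. For $v\in K$, (2.2) gives

$$\langle AS_c(u)-u,v-S_c(u)\rangle=(\lambda_c,S_c(u)-v)\ge(\lambda_c,z_c)\ge-C/c.$$

Thus $y=S(u)$, and (2.1) extends to infinite parameters. ∎

**Corollary 2.4.** *Each $F_c$, $c\in(c_0,\infty]$, is continuous on $U_{ad}$, and there is a constant $\Lambda$ with*

$$|F_c(u)-F_d(u)|\le\Lambda\Big|\frac1c-\frac1d\Big|\qquad\forall u\in U_{ad},\ \ c,d\in(c_0,\infty].\tag{2.3}$$

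*Proof.* By (1.2) and (2.2), all states lie in one closed ball of $H_0^1(\Omega)$. This ball is convex and compact in $L^2(\Omega)$, so $g$ is Lipschitz on it in the $L^2$-norm. Hence (2.1) implies (2.3). Continuity follows from Corollary 2.2 for finite $c$, and from uniform convergence for $c=\infty$. ∎

## 3. Convergence rates along the path

Since $S_c$ is continuous, local solutions of $(\mathrm P_c)$ correspond to local minimizers of $F_c$ on $U_{ad}\subset L^2(\Omega)$.

**Assumption 3.1.**

(i) The control $u^*\in U_{ad}$ has quadratic growth: for some $\alpha,r>0$,

$$\|u-u^*\|_{L^2}^2\le\alpha\big(F(u)-F(u^*)\big)\qquad\text{for all }u\in U_{ad}\text{ with }\|u-u^*\|_{L^2}\le r.$$

(ii) The controls $u_c$, $c_0<c<\infty$, form a path of local solutions of $(\mathrm P_c)$, and $u_c\to u^*$ in $L^2(\Omega)$ as $c\to\infty$. Here *path* means that $c\mapsto u_c$ is continuous into $L^2(\Omega)$.

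These are parts (i) and (ii) of the assumption on the path in [16, Assumption 4.1], with the misprinted sign in (4.24) corrected. Part (iii) there asks for *strong regularity*: under small perturbations, the linearized optimality system has a locally unique solution, which is Lipschitz in the perturbation.

By Robinson's implicit function theorem [15], strongly regular solutions lie on locally Lipschitz branches. The path in [16] is such a branch, along which the value is differentiated. It therefore satisfies (ii). Section 5 shows that this reading is necessary: the theorem would be false if $u_c$ could jump freely between branches.

The following lemma replaces the differentiation of the value function.

**Lemma 3.2.** *Let $U$ be a metric space and $I\subset\mathbb R$ an interval. Let $f_t:U\to\mathbb R$, $t\in I$, be continuous functions with $|f_s-f_t|\le\Lambda|s-t|$ on $U$. Suppose that $t\mapsto v_t$ is continuous and that each $v_t$ is a local minimizer of $f_t$. Then $W(t)=f_t(v_t)$ is Lipschitz with constant $\Lambda$.*

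*Proof.* The hypotheses make $W$ continuous. Fix $t$. For $s$ close to $t$, on either side, $v_s$ lies in the neighborhood on which $v_t$ minimizes $f_t$. Hence

$$W(s)\ge f_t(v_s)-\Lambda|s-t|\ge W(t)-\Lambda|s-t|.\tag{3.1}$$

Let $a,b\in I$ and $\Lambda'>\Lambda$. Maximize $W(t)-\Lambda'|t-b|$ over the closed segment between $a$ and $b$. At any $t\ne b$, a small step towards $b$ strictly increases this function, by (3.1). So the maximum is attained at $b$, and

$$W(a)-\Lambda'|a-b|\le W(b).$$

Let $\Lambda'\downarrow\Lambda$ and exchange $a$ and $b$. ∎

No lower bound on the size of the neighborhoods of optimality was needed. We can now prove the main result, [16, Theorem 4.5].

**Theorem 3.3.** *Let Assumption 3.1 hold, and put $y_c=S_c(u_c)$ and $y^*=S(u^*)$. Then for all $c>c_0$,*

$$|J(y^*,u^*)-J(y_c,u_c)|\le\Lambda c^{-1},\tag{3.2}$$

$$|J(y^*,u^*)-J(S(u_c),u_c)|\le2\Lambda c^{-1},\tag{3.3}$$

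$$\|y^*-y_c\|_{H^1}+\|y^*-y_c\|_{L^\infty}+\|u^*-u_c\|_{L^2}\le Cc^{-1/2}.\tag{3.4}$$

*Proof.* By Corollary 2.4, Lemma 3.2 applies with $t=1/c$ and gives

$$|F_c(u_c)-F_d(u_d)|\le\Lambda|1/c-1/d|.$$

As $d\to\infty$, we have $F_d(u_d)=F(u_d)+O(1/d)\to F(u^*)$. This proves (3.2). Adding $|F(u_c)-F_c(u_c)|\le\Lambda/c$ gives (3.3).

For large $c$, the growth condition and (3.3) yield

$$\|u_c-u^*\|_{L^2}^2\le2\alpha\Lambda/c.$$

Since $U_{ad}$ is bounded, a larger constant covers the remaining $c$. Finally,

$$y_c-y^*=\big(S_c(u_c)-S_c(u^*)\big)+\big(S_c(u^*)-S(u^*)\big),$$

so Corollary 2.2 and Proposition 2.3 give (3.4). ∎

**Remark 3.4.** The proof uses only continuity of $j$, and neither smoothness nor convexity of $m_c$. It therefore also covers nonsmooth control costs and the unsmoothed penalty $m_c=\max(0,\cdot)$.

**Remark 3.5.** If one only wants *some* family with these rates, Assumption 3.1(i) suffices, by the argument of [3, 10]. Let $u_c$ minimize $F_c$ on $U_{ad}\cap\bar B_r(u^*)$. Then

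$$F(u^*)-\Lambda/c\le F_c(u_c)\le F_c(u^*)\le F(u^*)+\Lambda/c.$$

This is (3.2), and (3.3) and (3.4) follow as before. In particular, $u_c$ is a local solution of $(\mathrm P_c)$ for large $c$.

## 4. C-stationarity of local solutions

Section 2 also gives quick access to the other principal result of [16], Theorem 3.10 there. The method is the usual one: add a proximal term [2, 12] and pass to the limit as in [16]. For results under weaker regularity assumptions, see [1, 17].

Let $c<\infty$ and $y=S_c(u)$. The implicit function theorem in $L^\infty(\Omega)$ shows that $F_c'(u)=j'(u)+p$, where $p\in H_0^1(\Omega)$ solves

$$A^*p+bp=g'(y),\qquad b=c\,m_c'\big(\bar\lambda+c(y-\psi)\big)\ge0.\tag{4.1}$$

**Theorem 4.1.** *Let $(y^*,u^*)$ be a local solution of (P). Then $\lambda^*=u^*-Ay^*$ is bounded and nonnegative, and $\lambda^*(y^*-\psi)=0$. There are $p^*\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and a finite measure $\mu^*\in H^{-1}(\Omega)$ such that:*

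1. *$A^*p^*+\mu^*=g'(y^*)$, and $(j'(u^*)+p^*,u-u^*)\ge0$ for all $u\in U_{ad}$;*
2. *$p^*=0$ a.e. on $\{\lambda^*>0\}$;*
3. *$\int\phi\,d\mu^*=0$ for every $\phi\in C(\bar\Omega)$ that vanishes on $\{y^*=\psi\}$;*
4. *$\phi\mapsto\langle\mu^*,\phi p^*\rangle$ extends from $W^{1,\infty}(\Omega)$ to a positive functional on $C(\bar\Omega)$.*

Items 3 and 4 are conditions (1.5d) and (1.5e) of [16], in the sense established there in Proposition 3.8 and Corollary 3.7. In particular, $\phi$ in item 3 vanishes everywhere on the contact set.

*Proof.* Let $u^*$ minimize $F$ on $U_{ad}\cap\bar B_r(u^*)$, and let $u_c$ minimize $F_c+\|\cdot-u^*\|_{L^2}^2$ on this set. A minimizer exists because $j$ is weakly lower semicontinuous and $S_c$ is continuous from $H^{-1}$ to $H_0^1$. By (2.3), $\|u_c-u^*\|_{L^2}^2\le2\Lambda/c$.

Consequently $y_c=S_c(u_c)\to y^*$ in $H_0^1\cap L^\infty$, and $\lambda_c=u_c-Ay_c\to\lambda^*$ weakly-$*$ in $L^\infty$. The claims on $\lambda^*$ follow from (2.2). Define $p_c,b_c$ by (4.1), and put $\mu_c=b_cp_c$ and $f_c=g'(y_c)$. For large $c$,

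$$\big(j'(u_c)+p_c+2(u_c-u^*),u-u_c\big)\ge0\qquad\forall u\in U_{ad}.$$

Testing (4.1) with $p_c$ bounds $p_c$ in $H_0^1$. Lemma 2.1 holds for $A^*$ with the same proof, and gives $|p_c|\le(A^*)^{-1}|f_c|$. The solution $v\in H_0^1$ of $Av+b_cv=b_c\operatorname{sgn}p_c$ satisfies $|v|\le1$, by Lemma 2.1 applied to $\pm v-1$. Therefore $\|\mu_c\|_{L^1}=(f_c,v)\le C$.

Along a subsequence, $p_c\to p^*$ weakly in $H_0^1$ and strongly in $L^2$, with $p^*$ bounded. Also $\mu_c\to\mu^*$ weakly in $H^{-1}$ and weakly-$*$ as measures on $\Omega$. We extend $\mu^*$ by zero to $\bar\Omega$. Item 1 follows.

Convexity gives $m_c(s)\le(s+\frac1{2c})m_c'(s)$, so $\lambda_c\le Cb_c/c$ by (2.2). Thus $(\lambda_c,|p_c|)\le C/c$, which proves item 2.

Since $A(y^*-\psi)$ is bounded, $y^*-\psi$ is continuous in $\Omega$ [4, Theorem 8.22]. For each $\sigma>0$, uniform convergence gives $b_c=0$ on the open set $\{y^*-\psi<-\sigma\}$ for large $c$. So $\mu^*$ vanishes on $\{y^*<\psi\}$, which proves item 3.

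Finally, for $0\le\phi\in W^{1,\infty}(\Omega)$,

$$0\le(\mu_c,\phi p_c)=(f_c,\phi p_c)-\langle A(\phi p_c),p_c\rangle.$$

The last pairing consists of the weakly lower semicontinuous term $\int\phi\sum a_{ij}\partial_ip_c\,\partial_jp_c$ and terms that converge because $p_c\to p^*$ in $L^2$. Hence $\langle\mu^*,\phi p^*\rangle\ge0$. A positive functional on $W^{1,\infty}(\Omega)$ is bounded in the supremum norm, so item 4 follows by density. ∎

## 5. An example with jumps between branches

We show that the notion of a path in Assumption 3.1 cannot be relaxed to an arbitrary family, even under strong regularity.

**Proposition 5.1.** *There are data satisfying the standing assumptions, a control $u^*$ with quadratic growth, and strongly regular local solutions $u_c\to u^*$ of $(\mathrm P_c)$, defined for all large $c$, such that $c^{1/2}\|u_c-u^*\|_{L^2}$ is unbounded.*

*Proof.* All comparisons below are applications of Lemma 2.1, on $\Omega$ or on a disc.

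*The data.* Let $\Omega=(0,1)^2$, $A=-\Delta$ and $\psi=\bar\lambda=0$. Choose discs $B_l=B(x_l,r_l)$, $l\ge1$, whose concentric doubles $2B_l$ are disjoint and contained in $\Omega$. Put

$$E_l=\tfrac34B_l,\qquad D_l=\tfrac78B_l,\qquad E=\bigcup_lE_l,\qquad \phi_l=(r_l^2-|x-x_l|^2)_+^2.$$

Then $\Delta\phi_l=16|x-x_l|^2-8r_l^2$ on $B_l$, and $\phi_l\ge r_l^4/20$ on $D_l$.

Let $\theta\in(0,1/6]$ be the minimum over $|x|\le3/4$ of the solution of $-\Delta v+6v=1$ in $|x|<7/8$ with zero boundary values. Set $N=4/\theta$ and $\kappa=\theta/(4N+32)$.

Let $u_a=\sum_l\Delta\phi_l$. On $E_l$ put $u_b=Nr_l^2$ and $q=\theta r_l^2/2$. Outside $E$ put $u_b=u_a$ and $q=0$. Finally, let

$$g(y)=\int_\Omega y,\qquad j(u)=\frac\kappa2\|u-u_b\|_{L^2}^2+(q,u_b-u),\qquad u^*=u_b.$$

*Quadratic growth.* Since $u^*\ge0$, we have $S(u^*)=0$ and $F(u^*)=0$. For $u\in U_{ad}$, the state $y=S(u)$ satisfies $-\Delta y=u$ on $\{y<0\}$. Comparison gives $-\sum_l\phi_l\le y\le0$, and then $-y\le(-\Delta_{B_l})^{-1}u_-$ on $B_l$, where $u_-=\max(0,-u)$. Now $(-\Delta_{B_l})^{-1}1\le r_l^2/4$ and $u_-\le\frac8N(u_b-u)$. Hence $-\int y\le(q,u_b-u)$, that is,

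$$F(u)\ge\tfrac\kappa2\|u-u^*\|_{L^2}^2.$$

*A sequence of stationary points.* Let $v_k=u_b$ on $E_l$ for $l<k$, and $v_k=u_a$ elsewhere. Then $v_k\to u^*$ and $v_k\ne u^*$. Fix $k$, and put $\Phi=\sum_{l\ge k}\phi_l$. The function $v_k-\Delta\Phi$ lies in $[r_l^2,N]$ on $B_l$ for $l<k$, and vanishes elsewhere.

Let $\chi=N\zeta^3$, where $\zeta\ge0$ is smooth, is supported in $\bigcup_{l<k}2B_l$, and equals $1$ on $\bigcup_{l<k}B_l$. For large $c$,

$$-\Phi+\sum_{l<k}\frac{\phi_l}{2cr_l^2}-\frac1{2c^2}\ \le\ S_c(v_k)\ \le\ -\Phi+\frac\chi c+\frac1{c^2}.\tag{5.1}$$

Indeed, since $m_c(s)\le(s+\frac1{2c})_+$, the left side is a subsolution of (1.2) once $4/c\le r_l^2/2$ for all $l<k$. The right side is a supersolution once $\Delta\chi\le1+c\chi$. This holds for large $c$, because $\chi>0$ on the compact set $\{\Delta\chi\ge1\}$.

Let $p,b$ be given by (4.1) at $v_k$. Then $-\Delta p+bp=1$ and $0\le p\le1$. We distinguish two cases.

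- Let $l\ge k$. By (5.1), $b>0$ at a point of $D_l$ forces $r_l^4/20<3/(2c^2)$. Since $b\le c$, we get $b\le6r_l^{-2}$ on $D_l$. Comparison gives $p\ge\theta r_l^2$ on $E_l$.
- Let $l<k$. By (5.1), $b=c$ on $D_l$ for large $c$. Take a smooth $\omega\ge0$ with $\omega=0$ on $E_l$ and $\omega=1$ on $\partial D_l$. Comparison gives $p\le\omega+(1+\|\Delta\omega\|_{L^\infty})/c$ on $D_l$, so $p\to0$ uniformly on $E_l$.

For large $c$, the gradient $G=F_c'(v_k)=\kappa(v_k-u_b)-q+p$ is therefore positive on $E_l$ for $l\ge k$, where $v_k=u_a$. It is negative on $E_l$ for $l<k$, where $v_k=u_b$.

*Local optimality and strong regularity.* Fix such a $c$; constants may now depend on $c$ and $k$. The map $u\mapsto p$ is $C^1$ from $L^2$ to $L^\infty$. For small $h$ with $v_k+h\in U_{ad}$, it follows that

$$F_c(v_k+h)-F_c(v_k)\ge\frac\kappa2\|h\|_{L^2}^2+\int_E\big(|G|-C\|h\|_{L^2}\big)|h|\ge\Big(\frac\kappa2-C|Z_h|^{1/2}\Big)\|h\|_{L^2}^2,$$

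where $Z_h=E\cap\{|G|<C\|h\|_{L^2}\}$. Since $|Z_h|\to0$ as $h\to0$, the control $v_k$ is a local solution.

Eliminating the state and the adjoint state from the perturbed linearized optimality system leaves

$$h=\operatorname{Proj}_{[u_a-v_k,\,u_b-v_k]}\big(-\kappa^{-1}(G+Th+\xi)\big).$$

Here $T:L^2\to L^\infty$ is bounded and $\xi\in L^2$ collects the perturbations. For $h,\xi$ small in $L^2$, the right side vanishes outside a set of small measure, by the strict signs of $G$. It is thus a contraction in $h$ near $0$. It is also Lipschitz in $\xi$ and vanishes at $h=\xi=0$. Banach's fixed point theorem gives strong regularity.

*Conclusion.* Each $v_k$ is a strongly regular local solution for all $c\ge c_k$. Enlarge the $c_k$ so that they increase strictly to infinity and $c_k^{1/2}\|v_k-u^*\|_{L^2}\ge k$. Then take $u_c=v_k$ for $c_k\le c<c_{k+1}$. ∎

## References

[1] A. Alphonse and G. Wachsmuth, Subdifferentials and penalty approximations of the obstacle problem. arXiv:2412.13029.

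[2] V. Barbu, *Optimal Control of Variational Inequalities*. Pitman, London (1984).

[3] E. Casas and F. Tröltzsch, Error estimates for the finite-element approximation of a semilinear elliptic control problem. *Control Cybernet.* **31** (2002) 695–712.

[4] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer, Berlin (2001).

[5] D. Hafemeyer, C. Kahle and J. Pfefferer, Finite element error estimates in $L^2$ for regularized discrete approximations to the obstacle problem. arXiv:1811.09260.

[6] K. Ito and K. Kunisch, Optimal control of elliptic variational inequalities. *Appl. Math. Optim.* **41** (2000) 343–364.

[7] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*. Academic Press, New York (1980).

[8] K. Kunisch and D. Wachsmuth, Path-following for optimal control of stationary variational inequalities. *Comput. Optim. Appl.* **51** (2012) 1345–1373.

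[9] C. Meyer, A. Rademacher and W. Wollner, Adaptive optimal control of the obstacle problem. *SIAM J. Sci. Comput.* **37** (2015) A918–A945.

[10] C. Meyer and O. Thoma, A priori finite element error analysis for optimal control of the obstacle problem. *SIAM J. Numer. Anal.* **51** (2013) 605–628.

[11] C. Meyer and M. Weymuth, A priori error analysis for an optimal control problem governed by a variational inequality of the second kind. arXiv:2011.12199.

[12] F. Mignot and J.-P. Puel, Optimal control in some variational inequalities. *SIAM J. Control Optim.* **22** (1984) 466–476.

[13] P. Milgrom and I. Segal, Envelope theorems for arbitrary choice sets. *Econometrica* **70** (2002) 583–601.

[14] R.H. Nochetto, Sharp $L^\infty$-error estimates for semilinear elliptic problems with free boundaries. *Numer. Math.* **54** (1988) 243–255.

[15] S.M. Robinson, Strongly regular generalized equations. *Math. Oper. Res.* **5** (1980) 43–62.

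[16] A. Schiela and D. Wachsmuth, Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. *ESAIM: M2AN* **47** (2013) 771–787.

[17] G. Wachsmuth, Towards M-stationarity for optimal control of the obstacle problem with control constraints. *SIAM J. Control Optim.* **54** (2016) 964–986.
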